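\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\qv}{\mathrm{qv}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Bounds for Diffusivity Estimation in the Stochastic Allen--Cahn Equation via Adaptive Measurements}
\author{Claude}
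\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the diffusivity $\eps$ of the stochastic Allen--Cahn equation can be estimated from $N$ exact scalar linear measurements of one solution. The equation is posed on the one-dimensional torus and a fixed time interval, starts from zero, and is driven by space--time white noise of level $\sigma$. Each measurement may involve any times and locations, and may be chosen in view of the earlier results.

If $\sigma$ is known, the asymptotic minimax variance of $\sqrt N\log(\heps/\eps)$ is $1/2$, with or without adaptivity. The spatial quadratic variation estimator has variance $2$. If $\sigma$ is unknown, the minimax variance is $2$ for fixed designs and $1$ for adaptive ones. A single adaptive measurement added to the spatial grid halves the variance when $\sigma$ is known. When $\sigma$ is unknown it gives the rate $N^{-1/2}$, for which a fixed design needs of the order of $N$ added measurements. For adaptive point sampling with known $\sigma$, the minimax variance lies strictly between $1/2$ and $2$.
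\end{abstract}

\section{Introduction}

We are concerned with the limits of statistical inference for the stochastic Allen--Cahn equation
\begin{equation}\label{eq:AC}
\frac{\partial u}{\partial t}=\eps\frac{\partial^2u}{\partial x^2}+u-u^3+\sigma\dot W,\qquad (t,x)\in[0,T]\times\T,\qquad u(0,\cdot)=0.
\end{equation}
Here $\T=\R/\mathbb Z$ and $\dot W$ is a space--time white noise. The diffusivity $\eps>0$ is to be estimated, and the noise level $\sigma>0$ may or may not be known.

\medskip

Chony Acosta, Olivera and Tudor \cite{COT} take $\sigma=1$ and propose two ways of spending $N$ observations: a spatial grid at one time, and a temporal grid at one site. For the resulting quadratic and quartic variation estimators they state error bounds of order $N^{-1/2+\delta}$ for every $\delta>0$. We ask how much could be gained by spending the same budget in the best possible way. The observer may read point values, local averages, Fourier coefficients or any other integrals of $u$, and may choose each one after seeing the previous results.

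\medskip

Much is known for prescribed grids. The exact variations go back to \cite{PT}. Central limit theorems are proved in \cite{CH,HT1} for linear equations and in \cite{CKP,CNT,HT2} for semilinear ones. In particular, the spatial quadratic variation is asymptotically normal, contrary to the closing remark of \cite[Section~4]{COT}. The closest work to ours is that of Hildebrandt and Trabs \cite{HT1}. For the linear equation on rectangular grids, they obtain lower bounds on the rate of joint estimation of $\eps$ and $\sigma$. They also show that a profile at one time identifies only $\sigma^2/\eps$, and note that its quadratic variation attains the Cram\'er--Rao bound for that sampling scheme. Optimal rates for local measurements recorded continuously in time are found in \cite{AR,ATW}, and information bounds for general point designs in Gaussian fields appear in \cite{Infill}. Lower bounds under adaptive sensing are known for sparse means \cite{ACD} and correlations \cite{CLS}. There each measurement comes with fresh noise or a fresh sample, whereas here all measurements are made on the same random field. To our knowledge, the optimal variance over all designs has not been determined before, even for the linear equation.

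\medskip

We compute the asymptotic minimax variance of $\sqrt N\log(\heps/\eps)$ over compact parameter sets, defined in \eqref{eq:V}. The results are as follows.
\begin{center}
\begin{tabular}{llccl}
\hline
Measurements & Design & $\sigma$ known & $\sigma$ unknown & \\
\hline
arbitrary & fixed & $1/2$ & $2$ & Theorem \ref{thm:general}\\
 & adaptive & $1/2$ & $1$ & \\
all but $o(N)$ at one time & fixed & $2$ & $\infty$ & Theorem \ref{thm:spatial}\\
 & adaptive & $1$ & $2$ & \\
point values & adaptive & in $(1/2,2)$ & & Theorem \ref{thm:points}\\
\hline
\end{tabular}
\end{center}
The spatial estimator of \cite{COT} has variance $2$. Its standard error can therefore be halved, and no design does better. The fourth line is attained on the grid of \cite{COT} with one extra measurement if $\sigma$ is known, and with two if it is not. The extra measurement is the covariation of the observed profile with a time-filtered version of the solution. We do not determine the exact constant for point values.

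The lower bounds rest on an identity for the Fisher information of an adaptive design (Lemma \ref{lem:identity}). One step of such a design can carry information of order $N$, so a uniform bound for each step is not available. The identity shows that this information must have been accumulated by earlier steps, at a bounded rate per step. We then pass from the linear equation to \eqref{eq:AC} at the cost of a bounded number of extra measurements, uniformly over all designs.

\medskip

Section 2 defines the designs and the risk. Section 3 contains the information identity and the general lower bound. Section 4 constructs the estimators and proves the three theorems. Two technical estimates are proved in the Appendix.

\section{Preliminaries}

Put $D=[0,T]\times\T$, $H=L^2(D)$, $\theta=(\eps,\sigma)$ and $f(u)=u-u^3$. Let $p_t$ be the periodic heat kernel of $\partial_x^2$. The mild solution of \eqref{eq:AC} is $u=X+Y$, where
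\[
X(t,x)=\sigma\int_0^t\!\int_\T p_{\eps(t-s)}(x-y)\,W(ds,dy),\qquad
Y(t,x)=\int_0^t\!\int_\T p_{\eps(t-s)}(x-y)f(u(s,y))\,dy\,ds.
\]
It exists, is unique and is continuous on $D$; see \cite[Chapter 6]{Cerrai}. We write $P_\theta$ and $Q_\theta$ for the laws of $u$ and $X$ on $C(D)$, and $\E_\theta$ and $\E^Q_\theta$ for the corresponding expectations. For a finite signed measure $\mu$ on $D$, let $\mu(g)=\int g\,d\mu$ and
\[
K_\eps\mu(s,y)=\int_D\mathbf 1_{\{t>s\}}\,p_{\eps(t-s)}(x-y)\,\mu(dt,dx).
\]
We use the following standard facts. Constants are uniform for $\theta$ in compact subsets of $(0,\infty)^2$.
\begin{itemize}
\item Let $(\varphi_k)_{k\in\mathbb Z}$ be the real Fourier basis, with $-\varphi_k''=q_k\varphi_k$ and $q_k=4\pi^2k^2$. Write $g_k(t)=\int_\T g(t,x)\varphi_k(x)\,dx$ and $\lambda_k=\eps q_k$. Then $dX_k=-\lambda_kX_k\,dt+\sigma\,dW_k$, with independent Brownian motions $W_k$.
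\item With $\dist((t,x),(t',x'))=\max(|t-t'|^{1/2},|x-x'|)$,
\begin{equation}\label{eq:incr}
\|K_\eps\delta_z-K_\eps\delta_{z'}\|_H^2\le C\dist(z,z').
\end{equation}
\item $K_\eps\mu\in H$ and $\Cov(\mu(X),\mu'(X))=\sigma^2\langle K_\eps\mu,K_\eps\mu'\rangle$.
\end{itemize}

A \emph{design} of size $N$ produces the data
\[
y_n=\mu_n(u),\qquad \mu_n=\mu_n(y_1,\dots,y_{n-1}),\qquad n=1,\dots,N.
\]
Each $\mu_n$ is a finite signed measure on $D$, and $\mu_n(g)$ is a Borel function of the earlier data for every $g\in C(D)$. The rules do not depend on the unknown parameters. The design is \emph{fixed} if the $\mu_n$ do not depend on the data. The measurements need not be in chronological order, so one may think of queries to a stored record of $u$. Our lower bounds hold in particular for designs that run in real time.

Fix $0<\eps_-<\eps_+$, $0<\sigma_-<\sigma_+$ and $\sigma_*>0$. The cases of known and unknown noise level correspond to
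\[
\Theta_0=[\eps_-,\eps_+]\times\{\sigma_*\},\qquad \Theta_1=[\eps_-,\eps_+]\times[\sigma_-,\sigma_+].
\]
For a class $\mathcal D$ of designs and $\kappa\in\{0,1\}$, the \emph{asymptotic minimax variance} is
\begin{equation}\label{eq:V}
V_\kappa(\mathcal D)=\lim_{M\to\infty}\ \liminf_{N\to\infty}\ \inf\ \sup_{\theta\in\Theta_\kappa}\E_\theta\Bigl[\bigl(N\log^2(\heps/\eps)\bigr)\wedge M\Bigr].
\end{equation}
The infimum runs over the designs of size $N$ in $\mathcal D$ and all estimators $\heps>0$ based on their data. Whenever a formula below fails to define a positive number, the estimator is set to $1$.

\begin{remark}\label{rem:V}
We say that a sequence of estimators \emph{has variance} $V(\theta)$ if $\sqrt N\log(\heps_N/\eps_N)$ converges in law to $\mathcal N(0,V(\theta))$ under $P_{\theta_N}$ whenever $\theta_N\to\theta$ in $\Theta_\kappa$. If its designs belong to $\mathcal D$, compactness gives $V_\kappa(\mathcal D)\le\sup_\theta V(\theta)$.

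In the other direction, $|e^x-1|\ge1-e^{-|x|}$. So any estimators based on designs in $\mathcal D$ satisfy, for $p\ge2$,
\[
\liminf_{N\to\infty}N^{p/2}\sup_{\theta\in\Theta_\kappa}\E_\theta|\heps_N/\eps-1|^p\ge V_\kappa(\mathcal D)^{p/2}.
\]
Our lower bounds thus apply to the $L^p$ errors considered in \cite{COT}.
\end{remark}

\section{Analysis of the information in a design}

We first describe the effect of $\eps$ on the linear equation by a bounded operator. We then compare the linear and nonlinear equations, and finally bound the risk of an arbitrary design.

\subsection{Dependence on the diffusivity}

Define $A=A_\eps$ on $H$, mode by mode, by
\[
(Ag)_k(s)=\int_0^T\lambda_ke^{-\lambda_k|s-s'|}g_k(s')\,ds'.
\]
Extend $g_k$ by zero to $\R$ and let $\widehat g_k$ be its unitary Fourier transform. Then
\begin{equation}\label{eq:symbol}
\langle g,Ag\rangle=\sum_k\int_\R\frac{2\lambda_k^2}{\lambda_k^2+\omega^2}\,|\widehat g_k(\omega)|^2\,d\omega,\qquad\text{so that}\qquad 0\le A\le2.
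\end{equation}

\begin{lemma}\label{lem:A}
The null space of $K_\eps$ does not depend on $\eps$. The map $\eps\mapsto K_\eps\mu\in H$ is smooth, and it is continuous uniformly over point masses $\mu$. Moreover,
\[
\eps\,\partial_\eps\langle K_\eps\mu,K_\eps\mu'\rangle=-\langle K_\eps\mu,A_\eps K_\eps\mu'\rangle.
\]
\end{lemma}

\begin{proof}
Let $(R_\eps g)_k(s)=\int_s^T\lambda_ke^{-\lambda_k(s'-s)}g_k(s')\,ds'$. Then $\|R_\eps\|\le1$ and $A_\eps=R_\eps+R_\eps^*$. The identity
$e^{-\lambda t}-e^{-\lambda't}=(\lambda'-\lambda)\int_0^te^{-\lambda s}e^{-\lambda'(t-s)}ds$,
applied in each mode, gives
\[
K_\eps\mu=\bigl(1+(\eps'/\eps-1)R_\eps\bigr)K_{\eps'}\mu\qquad\text{for all }\eps,\eps'>0.
\]
This proves the first claim. For $\eps'$ near $\eps$ we invert by a Neumann series. This gives the regularity claims and $\eps\partial_\eps K_\eps\mu=-R_\eps K_\eps\mu$, from which the formula follows.
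\end{proof}

\subsection{Removing the nonlinear drift}

A \emph{mode vector} is a map $\nu(g)=(g_{k_1}(t_1),\dots,g_{k_m}(t_m))$ with distinct pairs $(t_j,k_j)\in(0,T]\times\mathbb Z$. It consists of $m$ fixed measurements, and $\nu(X)$ is a nondegenerate Gaussian vector. The next lemma approximates $dP_\theta/dQ_\theta$ by one function of such a vector, for all $\theta$ in a neighbourhood at once.

\begin{lemma}\label{lem:transfer}
Let $\theta_0\in(0,\infty)^2$ and $\delta>0$. There are a mode vector $\nu$ and a bounded continuous $\Phi\ge0$ such that $F=\Phi\circ\nu$ satisfies
\[
\bigl|\E_\theta G-\E_\theta^Q[FG]\bigr|\le\delta
\]
for all $\theta$ in a neighbourhood of $\theta_0$ and all measurable $G:C(D)\to[-1,1]$.
\end{lemma}

\begin{proof}
Construct all the linear solutions $X_\theta$ from the same noise, and put
\[
Z_\theta=\exp\Bigl(\frac1\sigma\int_Df(X_\theta)\,dW-\frac1{2\sigma^2}\int_Df(X_\theta)^2\Bigr).
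\]
Apply Girsanov's theorem with a bounded Lipschitz function that agrees with $f$ on $[-R,R]$. The solution of the truncated equation agrees with $u$ until its supremum norm reaches $R$, and the truncated density agrees with $Z_\theta$ on $\{\|X_\theta\|_\infty<R\}$. Hence $\E_\theta G=\E[Z_\theta G(X_\theta)]$ for bounded $G$ vanishing outside $\{\|\cdot\|_\infty<R\}$. Since $u$ and $X_\theta$ have bounded paths, monotone convergence extends this to all bounded $G$. In particular $\E Z_\theta=1$.

Let $\theta\to\theta_0$. By Lemma \ref{lem:A} and Gaussianity, $\sup_z\E|X_\theta(z)-X_{\theta_0}(z)|^p\to0$ for every $p\ge1$. Thus $f(X_\theta)\to f(X_{\theta_0})$ in $L^2(\Omega\times D)$, and $Z_\theta\to Z_{\theta_0}$ in probability. By Scheff\'e's lemma the convergence holds in $L^1$.

Each $W_k$ can be recovered from $X_k$. So $Z_{\theta_0}$ is almost surely a function of the modes of $X_{\theta_0}$ at rational times. Martingale convergence and the density of bounded continuous functions give an $F$ of the stated form with $\E|Z_{\theta_0}-F(X_{\theta_0})|<\delta/2$. Finally $F(X_\theta)\to F(X_{\theta_0})$ in $L^1$, so $\E|Z_\theta-F(X_\theta)|\le\delta$ near $\theta_0$.
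\end{proof}

For the upper bounds we use the following consequence. It is a version, with a moving parameter, of the classical invariance of mixing limit theorems under a change of measure \cite{AE}.

\begin{corollary}\label{cor:mixing}
Let $\theta_N\to\theta$ and let $T_N$ be statistics with values in a fixed Euclidean space. Suppose that, for every mode vector $\nu$, the law of $(T_N,\nu)$ under $Q_{\theta_N}$ converges weakly to $\Lambda\otimes(Q_\theta\circ\nu^{-1})$. Then the law of $T_N$ under $P_{\theta_N}$ converges weakly to $\Lambda$.
\end{corollary}

\begin{proof}
Let $g$ be continuous with $|g|\le1$. For large $N$, $\E_{\theta_N}g(T_N)$ is within $\delta$ of $\E^Q_{\theta_N}[Fg(T_N)]$. The latter tends to $\Lambda(g)\E_\theta^QF$, and $|\E^Q_\theta F-1|\le\delta$. Let $\delta\to0$.
\end{proof}

\subsection{The information identity and the lower bound}

Fix $\kappa\in\{0,1\}$ and a point $\theta_0=(\eps_0,\sigma_0)$ in the relative interior of $\Theta_\kappa$. We consider the submodel
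\[
\theta_h=(\eps_h,\sigma_h)=(\eps_0e^h,\sigma_0e^{\kappa h/2}),\qquad B=A_{\eps_h}-\kappa.
\]
For an orthogonal projection $\Pi$ of finite rank in $H$, put
\[
I(\Pi)=\tfrac12\|\Pi B\Pi\|_\HS^2,\qquad J(\Pi)=\|B\Pi\|_\HS^2-I(\Pi)=I(\Pi)+\|(1-\Pi)B\Pi\|_\HS^2.
\]
Suppose that $\Pi'=\Pi+\Pi''$, where $\Pi''$ is a projection orthogonal to $\Pi$ of rank at most $m$. Then $I(\Pi)\le I(\Pi')\le I(\Pi)+\|B\Pi''\|_\HS^2$. Since $\|B\|\le2$,
\begin{equation}\label{eq:rank}
I(\Pi')\le I(\Pi)+4m,\qquad J(\Pi')\le J(\Pi)+4m.
\end{equation}

Now run a design on the linear equation, under $Q_{\theta_h}$. Let $\Pi_n$ be the projection onto the span of $K_{\eps_h}\mu_1,\dots,K_{\eps_h}\mu_n$, and let $e_1,e_2,\dots$ be the Gram--Schmidt vectors. If $\Pi_n=\Pi_{n-1}$, we call step $n$ redundant and set $e_n=0$. By Lemma \ref{lem:A}, redundancy does not depend on $h$, and a redundant $y_n$ is almost surely a known linear combination of the earlier data. We lose nothing by recording an independent standard normal variable in its place.

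Let $\mathcal F_n$ be generated by the first $n$ records. Then $e_n$ and $\Pi_n$ are $\mathcal F_{n-1}$-measurable. The conditional law of $X$ given $\mathcal F_n$ is the Gaussian law that one would obtain if $\mu_1,\dots,\mu_n$ had been fixed in advance. This standard fact (see \cite{TWW}) follows by induction, because $\mu_n$ is deterministic given $\mathcal F_{n-1}$. Hence the standardized innovation $\xi_n$ of the $n$th record is $\mathcal N(0,1)$ given $\mathcal F_{n-1}$. Define
\[
w_n=\sum_{j\le n}\xi_je_j,\qquad S_n=\tfrac12\bigl(\langle w_n,Bw_n\rangle-\tr(\Pi_nB)\bigr),\qquad r_n=(1-\Pi_n)Bw_n.
\]

\begin{lemma}\label{lem:identity}
The record has a positive Lebesgue density $L_h$, smooth in $h$, and $\partial_h\log L_h=-S_N$. The process
\[
S_n^2+\|r_n\|^2-J(\Pi_n)
\]
is a martingale starting from $0$. In particular, the Fisher information equals $\E J(\Pi_N)-\E\|r_N\|^2$. Moreover, with $b_n=\langle e_n,Be_n\rangle$,
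\begin{equation}\label{eq:Jsum}
J(\Pi_N)\le\sum_{n=1}^N\bigl(\|Be_n\|^2-\tfrac12b_n^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix a value of the record; this fixes the measures. Multiply the conditional densities. Up to factors free of $h$, we obtain the centred Gaussian density of the nonredundant data, with covariance matrix $\Sigma=(\langle g_i,g_j\rangle)$, where $g_i=\sigma_hK_{\eps_h}\mu_i$. By Lemma \ref{lem:A}, $\partial_h\Sigma=-(\langle g_i,Bg_j\rangle)$. Also $y_i=\langle g_i,w_N\rangle$. Therefore
\[
\partial_h\log L_h=-\tfrac12\tr(\Sigma^{-1}\partial_h\Sigma)+\tfrac12y^\top\Sigma^{-1}(\partial_h\Sigma)\Sigma^{-1}y=-S_N.
\]
Put $c_n=\langle e_n,Bw_{n-1}\rangle=\langle e_n,r_{n-1}\rangle$. Then
\[
S_n=S_{n-1}+\tfrac12b_n(\xi_n^2-1)+c_n\xi_n,\qquad r_n=r_{n-1}-c_ne_n+\xi_n(1-\Pi_n)Be_n.
\]
All these variables have finite moments, and
\begin{align*}
\E[S_n^2\mid\mathcal F_{n-1}]&=S_{n-1}^2+\tfrac12b_n^2+c_n^2,\\
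\E[\|r_n\|^2\mid\mathcal F_{n-1}]&=\|r_{n-1}\|^2-c_n^2+\|(1-\Pi_n)Be_n\|^2.
\end{align*}
The terms $c_n^2$ cancel in the sum. On the other hand,
\[
J(\Pi_n)-J(\Pi_{n-1})=\|Be_n\|^2-\tfrac12b_n^2-\|\Pi_{n-1}Be_n\|^2=\tfrac12b_n^2+\|(1-\Pi_n)Be_n\|^2.
\]
This proves the martingale property and \eqref{eq:Jsum}.
\end{proof}

For a fixed design the information is $I(\Pi_N)$. The difference $J(\Pi_N)-I(\Pi_N)$ is the mean squared length of the single vector $r_N$. This explains why one more measurement, taken in the direction of $r_N$, can add information of order $N$.

\begin{proposition}\label{prop:lower}
For each $\delta\in(0,1/3)$ there are $a_0\in(0,1/2]$ and $C>0$, independent of $N$ and of the design, with the following property. Let $0<a\le a_0$ and $\Gamma\ge0$. Suppose that either
\begin{itemize}
\item[(i)] $J(\Pi_N)\le\Gamma$ for all $|h|\le a$ and all outcomes, or
\item[(ii)] the design is fixed and $I(\Pi_N)\le\Gamma$ for all $|h|\le a$.
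\end{itemize}
Then $\theta_h\in\Theta_\kappa$ for $|h|\le a$, and in the Allen--Cahn model every estimator satisfies
\[
\sup_{|h|\le a}\E_{\theta_h}\bigl[\log^2(\heps/\eps_h)\wedge4a^2\bigr]\ge\frac{1-3\delta}{(\sqrt{\Gamma+C}+\pi/a)^2}-4\delta a^2.
\]
\end{proposition}

\begin{proof}
Take $\nu$ and $F$ from Lemma \ref{lem:transfer}. Choose $a_0$ so that, for $|h|\le a_0$, the lemma applies to $\theta_h$ and $\theta_h\in\Theta_\kappa$. Place the $m$ measurements of $\nu$ in front of the design, and mark the objects of this enlarged design with primes. Write $S'$, $r'$, $\Pi'$ for their final values. Now $F$ is $\mathcal F'_m$-measurable. Under $Q_{\theta_h}$, Lemma \ref{lem:identity} gives
\[
\E[FS'^2]=\E\bigl[F\bigl(S_m'^2+\|r_m'\|^2-J(\Pi_m')\bigr)\bigr]+\E\bigl[F\bigl(J(\Pi')-\|r'\|^2\bigr)\bigr].
\]
The first term is at most $\|F\|_\infty\E[S_m'^2+\|r_m'\|^2]=\|F\|_\infty J(\Pi'_m)\le4m\|F\|_\infty$. In case (i), the second is at most $(\Gamma+4m)\E F$ by \eqref{eq:rank}. In case (ii), $r'=\sum_j\xi'_j(1-\Pi')Be'_j$ with deterministic vectors, so
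\[
\E[\|r'\|^2\mid\mathcal F'_m]\ge\|(1-\Pi')B\Pi'\|_\HS^2-4m=J(\Pi')-I(\Pi')-4m.
\]
The second term is then at most $(\Gamma+8m)\E F$. Since $|\E F-1|\le\delta$, in both cases
\begin{equation}\label{eq:weighted}
\E^Q_{\theta_h}[FS'^2]\le(1+\delta)(\Gamma+C),\qquad C=8m+4m\|F\|_\infty.
\end{equation}

We now follow the proof of the van Trees inequality \cite{GL}, with the weight $F$. Let $\varpi(h)=a^{-1}\cos^2(\pi h/2a)$ on $[-a,a]$, so that $\int\dot\varpi^2/\varpi=\pi^2/a^2$. Let $\widehat h$ be the point of $[-a,a]$ nearest to $\log(\heps/\eps_0)$. For each value of the enlarged record,
\[
\int(\widehat h-h)\,\partial_h(\varpi L'_h)\,dh=\int\varpi L'_h\,dh.
\]
Multiply by $F$ and integrate over the record. Let $\overline\E$ denote expectation when $h$ has density $\varpi$ and the field has law $Q_{\theta_h}$. By the Cauchy--Schwarz and Minkowski inequalities and \eqref{eq:weighted},
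\begin{align*}
1-\delta\le\overline\E F&=\overline\E\bigl[F(\widehat h-h)(\dot\varpi/\varpi-S')\bigr]\\
&\le\bigl(\overline\E[F(\widehat h-h)^2]\bigr)^{1/2}\sqrt{1+\delta}\,\bigl(\pi/a+\sqrt{\Gamma+C}\bigr).
\end{align*}
Note that $(1-\delta)^2/(1+\delta)\ge1-3\delta$ and $(\widehat h-h)^2\le\log^2(\heps/\eps_h)\wedge4a^2$. Finally, Lemma \ref{lem:transfer} gives $\E_{\theta_h}(\widehat h-h)^2\ge\E^Q_{\theta_h}[F(\widehat h-h)^2]-4\delta a^2$.
\end{proof}

\begin{corollary}\label{cor:lower}
Suppose that (i) or (ii) holds with $\Gamma=\iota N+o(N)$, uniformly over small $h$ and over the designs of size $N$ in $\mathcal D$. Then $V_\kappa(\mathcal D)\ge1/\iota$, where $1/0=\infty$.
\end{corollary}

\begin{proof}
Take $a=\sqrt{M/(4N)}$. Let $N\to\infty$, then $\delta\to0$, then $M\to\infty$.
\end{proof}

\section{Parameter Estimation}

We treat three classes of designs. For each we construct estimators and bound $I$ or $J$.

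\subsection{General designs}

We combine a very early snapshot with a time average. For large $N$ and $1\le j\le N$, put
\[
\alpha_j=N^2u_{N+j}(N^{-4}),\qquad \beta_j=\frac{q_{N+j}}{\sqrt T}\int_0^Tu_{-(N+j)}(t)\,dt.
\]
Any linear combination of these quantities is one measurement. Consider three procedures.
\begin{itemize}
\item[(a)] With $\sigma$ known, measure $\beta_1,\dots,\beta_N$ and set $\heps=\sigma(N^{-1}\sum\beta_j^2)^{-1/2}$.
\item[(b)] Measure $\alpha_j$ and $\beta_j$ for $j\le N/2$ and set $\heps=(\sum\alpha_j^2/\sum\beta_j^2)^{1/2}$.
\item[(c)] Let $n_0=\lfloor\sqrt N\rfloor$ and $n=N-2n_0-1$. Compute a pilot estimate $\rho$ as in (b) from the indices $n<j\le n+n_0$. Measure $y_j=\alpha_j+\rho\beta_j$ for $j\le n$, and then the single number $y_*=\sum_{j\le n}y_j(\alpha_j-\rho\beta_j)$. Set
\[
\widehat t=y_*\Big/\sum_{j\le n}y_j^2,\qquad \heps=\rho\,\Bigl(\frac{1+\widehat t}{1-\widehat t}\Bigr)^{1/2}.
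\]
\end{itemize}

\begin{proposition}\label{prop:general}
The estimators (a), (b) and (c) have variances $1/2$, $2$ and $1$. The last two do not use $\sigma$.
\end{proposition}

\begin{proof}
Under $Q_\theta$, the $\alpha_j$ and $\beta_j$ are independent centred Gaussian variables. For large $N$ they are independent of any given mode vector. With $\lambda=\lambda_{N+j}\asymp N^2$, their variances are
\[
\sigma^2\,\frac{1-e^{-2\lambda N^{-4}}}{2\lambda N^{-4}}=\sigma^2+O(N^{-2}),\qquad
\frac{\sigma^2}{\eps^2T}\int_0^T(1-e^{-\lambda s})^2ds=\frac{\sigma^2}{\eps^2}+O(N^{-2}).
\]
The Kullback--Leibler divergence from the model with variances exactly $\sigma^2$ and $\sigma^2/\eps^2$ is $O(N^{-3})$. By Pinsker's inequality and Corollary \ref{cor:mixing}, we may work in that model, along any convergent sequence of parameters.

Since $\sqrt n\log(\chi_n^2/n)$ converges in law to $\mathcal N(0,2)$, the variances in (a) and (b) are $2/4$ and $(4+4)/4$.

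In (c), condition on $\rho$. The variables $\alpha_j\pm\rho\beta_j$ have common variance $s^2=\sigma^2(1+\rho^2/\eps^2)$ and correlation $t=(\eps^2-\rho^2)/(\eps^2+\rho^2)$. Given $\rho$ and $y_1,\dots,y_n$, therefore,
\[
\widehat t\sim\mathcal N\Bigl(t,\ (1-t^2)s^2\Big/\sum y_j^2\Bigr).
\]
The pilot is consistent, so $t\to0$ in probability. Also $\sum y_j^2/(Ns^2)\to1$ in probability. Thus $\sqrt N(\widehat t-t)$ converges in law to $\mathcal N(0,1)$. It remains to note that $\log(\heps/\eps)=\operatorname{artanh}\widehat t-\operatorname{artanh}t$.
\end{proof}

\begin{theorem}[Optimal variance over all designs]\label{thm:general}
Let $\mathcal L$ be the class of all designs and $\mathcal L^\fix$ the class of fixed designs. Then
\[
V_0(\mathcal L)=V_0(\mathcal L^\fix)=\tfrac12,\qquad V_1(\mathcal L)=1,\qquad V_1(\mathcal L^\fix)=2.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition \ref{prop:general} and Remark \ref{rem:V}. If $\kappa=0$, then $B=A$ and $A^2\le2A$. So \eqref{eq:Jsum} gives
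\begin{equation}\label{eq:J0}
J(\Pi_N)\le\sum_{n=1}^N\bigl(2b_n-\tfrac12b_n^2\bigr)=\sum_{n=1}^N\bigl(2-\tfrac12(2-b_n)^2\bigr)\le2N.
\end{equation}
If $\kappa=1$, then $\|B\|\le1$. So $J(\Pi_N)\le N$ and $I(\Pi_N)\le N/2$. Corollary \ref{cor:lower} gives the lower bounds.
\end{proof}

\subsection{Spatial designs}

Fix $t_0\in(0,T)$ and an interval $[x_0,x_0+\ell]\subset[0,1]$ with $\ell>0$. As in \cite{COT}, we observe $u(t_0,x_i)$ at $x_i=x_0+i\ell/n$, $0\le i\le n$. For functions on $\T$, write
\[
[g,g']_n=\sum_{i=1}^n\bigl(g(x_i)-g(x_{i-1})\bigr)\bigl(g'(x_i)-g'(x_{i-1})\bigr).
\]
The spatial estimator of \cite{COT} is $\heps_n^{\,\qv}=\sigma^2\ell/(2[u(t_0),u(t_0)]_n)$.

For $\rho>0$, define the filtered profile
\begin{equation}\label{eq:U}
U_\rho(x)=-\rho\int_0^T\!\int_\T\partial_x^2p_{\tau+\rho|t-t_0|}(x-y)\,u(t,y)\,dy\,dt,\qquad\tau=n^{-12}.
\end{equation}
Its $k$th Fourier coefficient is $e^{-\tau q_k}\int_0^T\rho q_ke^{-\rho q_k|t-t_0|}u_k(t)\,dt$. The only purpose of $\tau$ is to make the kernel integrable. Once the grid values are known, $[u(t_0),U_\rho]_n$ is the integral of $u$ against a known continuous function. It is therefore \emph{one} measurement. Define
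\[
\widehat\gamma_n(\rho)=\frac{[u(t_0),U_\rho]_n}{[u(t_0),u(t_0)]_n},\qquad \heps_n(\rho)=\rho\Bigl(\frac2{\widehat\gamma_n(\rho)}-1\Bigr).
\]
This estimator does not use $\sigma$.

\begin{proposition}\label{prop:spatial}
Let $\theta_n\to\theta$, and let $\rho_n$ be positive statistics that converge in $Q_{\theta_n}$-probability to a constant $\rho_*>0$. Then, both under $Q_{\theta_n}$ and under $P_{\theta_n}$,
\[
\sqrt n\Bigl(\log\frac{\heps_n^{\,\qv}}{\eps_n},\ \log\frac{\heps_n(\rho_n)}{\eps_n}\Bigr)\xrightarrow{\ d\ }\mathcal N\Bigl(0,\ \operatorname{diag}\Bigl(2,\ \frac{(\rho_*+\eps)^2}{2\rho_*\eps}\Bigr)\Bigr).
\]
\end{proposition}

\begin{proof}
We work with $X$ in place of $u$, omit the index of $\theta_n$, and put $v=\sigma^2/(2\eps)$. Fix a mode vector $\nu$, involving only modes $|k|\le k_0$. Take independent two-sided Brownian motions $\overline W_k$, $k\ne0$, which are independent of $(W_k)_{|k|\le k_0}$ and agree with $W_k$ on $[0,T]$ for $|k|>k_0$. Let
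\[
\overline X_k(t)=\sigma\int_{-\infty}^te^{-\lambda_k(t-s)}d\overline W_k(s),\qquad\gamma_\rho=\frac{2\rho}{\rho+\eps},
\]
and define
\[
\Xi=\sum_{k\ne0}\overline X_k(t_0)\varphi_k,\qquad
\zeta_\rho=\sum_{k\ne0}\Bigl(\int_\R\rho q_ke^{-\rho q_k|s|}\,\overline X_k(t_0+s)\,ds-\gamma_\rho\overline X_k(t_0)\Bigr)\varphi_k.
\]
These fields are independent of $\nu(X)$.

The processes $s\mapsto\sqrt{q_k}\,\overline X_k(t_0+s/q_k)$ are i.i.d.\ and stationary, with covariance $ve^{-\eps|s|}$. In particular, $\Xi/\sqrt v$ has the law of a Brownian bridge minus its integral. Direct integration gives
\[
\int_\R\rho e^{-(\rho+\eps)|s|}ds=\gamma_\rho,\qquad
\iint_{\R^2}\rho^2e^{-\rho|s|-\rho|s'|-\eps|s-s'|}ds\,ds'=\gamma_\rho+\tfrac12\gamma_\rho^2.
\]
By the first identity, $(\zeta_\rho)_\rho$ is independent of $\Xi$. By the second, $\zeta_\rho$ has the law of $\eta_\rho\Xi$, where
\[
\eta_\rho^2=\gamma_\rho-\tfrac12\gamma_\rho^2=\frac{2\rho\eps}{(\rho+\eps)^2}.
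\]
We show in Appendix A that
\begin{equation}\label{eq:tech1}
\begin{aligned}
{}[X(t_0),X(t_0)]_n&=[\Xi,\Xi]_n+O_P(n^{-1}),\\
[X(t_0),U_{\rho_n}]_n&=\gamma_{\rho_n}[\Xi,\Xi]_n+[\Xi,\zeta_{\rho_*}]_n+o_P(n^{-1/2}).
\end{aligned}
\end{equation}
Write the two independent bridges as Brownian motions minus linear functions. The linear functions change the brackets by $O_P(n^{-1})$. The central limit theorem for i.i.d.\ vectors then gives
\[
\sqrt n\Bigl(\frac{[\Xi,\Xi]_n}{v\ell}-1,\ \frac{[\Xi,\zeta_{\rho_*}]_n}{v\ell}\Bigr)\xrightarrow{\ d\ }\mathcal N\bigl(0,\operatorname{diag}(2,\eta_{\rho_*}^2)\bigr).
\]
By \eqref{eq:tech1}, the second coordinate equals $\sqrt n(\widehat\gamma_n(\rho_n)-\gamma_{\rho_n})+o_P(1)$. The derivative of $\gamma\mapsto\log(2/\gamma-1)$ at $\gamma_\rho$ is $-\eta_\rho^{-2}$. The delta method gives the stated limit under $Q_{\theta_n}$, with asymptotic independence from $\nu(X)$. Corollary \ref{cor:mixing} transfers it to $P_{\theta_n}$.
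\end{proof}

For the lower bounds, let $\psi_k$ be the unit vector proportional to $K_\eps(\delta_{t_0}\otimes\varphi_k\,dx)$, and let $H_0$ be the closed span of the $\psi_k$. It contains $K_\eps\mu$ for every $\mu$ carried by $\{t_0\}\times\T$.

\begin{lemma}\label{lem:slice}
Uniformly over $\eps\in[\eps_-,\eps_+]$ and over projections $\Pi$ with range in $H_0$ and rank at most $N$,
\[
I(\Pi)\le\tfrac12\bigl((1-\kappa)\sqrt N+C\bigr)^2,\qquad J(\Pi)\le(1-\kappa/2)N+o(N).
\]
\end{lemma}

\begin{proof}
The operator $A$ preserves each spatial mode. For $k\neq0$, apply Lemma \ref{lem:A} to $\|K_\eps(\delta_{t_0}\otimes\varphi_k\,dx)\|^2=(1-e^{-2\lambda_kt_0})/(2\lambda_k)$. This gives
\[
\langle\psi_k,A\psi_k\rangle=1-\frac{2\lambda_kt_0}{e^{2\lambda_kt_0}-1}.
\]
The deviations from $1$ are square summable, so $\|\Pi B\Pi-(1-\kappa)\Pi\|_\HS\le C$. This proves the first bound. It also shows that $I(\Pi)=\frac12(1-\kappa)^2\tr\Pi+O(\sqrt N)$.

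Next, use $\lambda_k(s-t_0)$ as the time variable in mode $k$. As $|k|\to\infty$, the time interval increases to $\R$, and $\psi_k$ converges in $L^2$ to $\sqrt2e^s\mathbf 1_{\{s<0\}}$. The operator $A$ becomes convolution with $e^{-|s|}$, restricted to that interval. By Plancherel's theorem,
\[
\|A\psi_k\|^2\to\frac1\pi\int_\R\frac{4\,d\omega}{(1+\omega^2)^3}=\frac32,\qquad\text{and so}\qquad\|B\psi_k\|^2\to(1-\kappa)^2+\tfrac12.
\]
The vectors $B\psi_k$ are orthogonal, and the numbers $\|\Pi\psi_k\|^2\in[0,1]$ sum to $\tr\Pi$. Hence
\[
\|B\Pi\|_\HS^2=\sum_k\|B\psi_k\|^2\|\Pi\psi_k\|^2=\bigl((1-\kappa)^2+\tfrac12\bigr)\tr\Pi+o(N).
\]
Subtracting $I(\Pi)$ proves the second bound.
\end{proof}

\begin{theorem}[Optimal variance for spatial designs]\label{thm:spatial}
Let $t_0\in(0,T)$ and $2\le m_N=o(N)$. Let $\mathcal S$ consist of the designs in which, for every outcome, all but at most $m_N$ of the measures are carried by $\{t_0\}\times\T$. Let $\mathcal S^\fix$ be its fixed designs. Then
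\[
V_0(\mathcal S^\fix)=2,\qquad V_0(\mathcal S)=1,\qquad V_1(\mathcal S^\fix)=\infty,\qquad V_1(\mathcal S)=2.
\]
The values $V_0(\mathcal S)$ and $V_1(\mathcal S)$ are attained by the spatial grid with one and two extra measurements, respectively.

For unknown $\sigma$, one extra adaptive measurement gives the finite variance $(1+\eps)^2/(2\eps)$. In contrast, there is $c>0$ such that every estimator based on a fixed design, of any size, with at most $m$ measures not carried by $\{t_0\}\times\T$ satisfies
\begin{equation}\label{eq:m}
\sup_{\theta\in\Theta_1}\E_\theta\bigl[\log^2(\heps/\eps)\wedge1\bigr]\ge\frac c{m+1}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:slice} and \eqref{eq:rank}, Corollary \ref{cor:lower} applies to the four cases with $\iota=1/2$, $1$, $0$ and $1/2$. This gives the lower bounds.

For \eqref{eq:m}, take $\kappa=1$. Then $I(\Pi_N)\le\Gamma:=C'+4m$. Apply Proposition \ref{prop:lower} with $\delta=1/100$ and $a=\min(a_0,(\Gamma+C)^{-1/2})$. The risk is at least $a^2(0.97(1+\pi)^{-2}-0.04)\ge a^2/100$.

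For the upper bounds, use Proposition \ref{prop:spatial} with $n=N-3$. The estimator $\heps_n^{\,\qv}$ has variance $2$. The geometric mean of $\heps_n^{\,\qv}$ and $\heps_n(\heps_n^{\,\qv})$ uses one extra measurement and has variance $(2+2)/4=1$. If $\sigma$ is unknown, $\heps_n(1)$ uses one extra measurement and has variance $(1+\eps)^2/(2\eps)$. Finally, $\heps_n(\heps_n(1))$ uses two and has variance $2$.
\end{proof}

\begin{remark}[A version in real time]
The filter \eqref{eq:U} uses times on both sides of $t_0$. If $\int_0^T$ is replaced by $2\int_{t_0}^T$, the extra measurement is made entirely after the grid has been read. The same proof applies, with the same $\gamma_\rho$ and with $\eta_\rho^2$ replaced by $2\gamma_\rho-\gamma_\rho^2$ in the law of $\zeta_\rho$. This doubles the second variance in Proposition \ref{prop:spatial}. So one measurement still gives the rate $N^{-1/2}$ for unknown $\sigma$. For known $\sigma$, the geometric mean with weights $2/3$ and $1/3$ has variance $4/3$.
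\end{remark}

\subsection{Point designs}

Let $\mathcal P$ be the class of designs in which every $\mu_n$ is a point mass $\delta_{z_n}$. It contains both schemes of \cite{COT}. In this subsection $\sigma$ is known, so $\kappa=0$ and $B=A$. We first show that point values cannot saturate \eqref{eq:J0}.

\begin{lemma}\label{lem:points}
There is $c>0$ such that $b_n\le2-c$ for every design in $\mathcal P$, every outcome, every $n$ and every $\eps\in[\eps_-,\eps_+]$.
\end{lemma}

\begin{proof}
We may assume $e_n\ne0$. Write $z_n=(t,x)$ and $g=(1-\Pi_{n-1})K_\eps\delta_{z_n}$. Then $e_n=g/\|g\|$ and $g=K_\eps\mu$, where $\mu-\delta_{z_n}$ is carried by the earlier points. Put
\[
r=\min\Bigl(\tfrac12,\ \sqrt t,\ \min_{j<n}\dist(z_n,z_j)\Bigr)>0.
\]
The norm $\|g\|$ is at most the distance from $K_\eps\delta_{z_n}$ to $0=K_\eps\delta_{(0,x)}$ or to any earlier $K_\eps\delta_{z_j}$. So \eqref{eq:incr} gives $\|g\|^2\le Cr$.

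Fix $\chi_0\in C_c^\infty((-1,1)^2)$ with $\partial_1\chi_0(0,0)=1$. Define $\chi(s,y)=r^2\chi_0((s-t)/r^2,(y-x)/r)$ on $\R\times\T$. The function $\partial_s\chi$ equals $1$ at $z_n$. It vanishes at the earlier points and for $s\le0$. By Duhamel's formula,
\[
1=\mu(\partial_s\chi)=\langle g,(\partial_s-\eps\partial_y^2)\partial_s\chi\rangle.
\]
Extend $g$ by zero and apply the Cauchy--Schwarz inequality in Fourier variables. By \eqref{eq:symbol},
\[
1\le\Bigl(\sum_k\int_\R\frac{\omega^2|\widehat g_k(\omega)|^2}{\omega^2+\lambda_k^2}\,d\omega\Bigr)\bigl\|(-\partial_s^2+\eps^2\partial_y^4)\chi\bigr\|^2_{L^2(\R\times\T)}\le\tfrac12\langle g,(2-A)g\rangle\,\frac Cr.
\]
Thus $\langle g,(2-A)g\rangle\ge c\|g\|^2$.
\end{proof}

On the other hand, point values suffice to beat the spatial estimator. The idea is to return to the steepest increments and observe how fast they relax.

\begin{proposition}\label{prop:points}
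There is a two-stage point design, running in real time, with an estimator whose variance satisfies $\sup_{\theta\in\Theta_0}V(\theta)<2$.
\end{proposition}

\begin{proof}
Fix $t_0\in(0,T)$ and $p\in(0,1)$. Let $d=N^{-3}$, and let $n$ be the largest integer with $2n+1+\lfloor pn\rfloor\le N$. For $1\le j\le n$, put
\begin{gather*}
G_j=\frac{u(t_0,jd)-u(t_0,(j-1)d)}{\sqrt d},\qquad G_j'=\frac{u(t_0,jd+d^2)-u(t_0,jd)}d,\\
Z_j=\frac{u(t_0+d^4,jd)-u(t_0,jd)}d.
\end{gather*}
The first stage uses $2n+1$ points to read all the $G_j$ and $G'_j$. The second stage reads $Z_j$ for $j$ in the set $E$ of the $\lfloor pn\rfloor$ indices with largest $|G_j'|$.

Let $\xi$ be standard normal, let $v=\sigma^2/(2\eps)$, and put
\[
b(\eps)=\tfrac12\E\min(1,\sqrt{2\eps}\,|\xi|),\qquad s^2(\eps)=\sqrt{2\eps}\,\E|\xi|-b(\eps)^2.
\]
The function $b$ is smooth with $b'>0$. Also $s^2>0$, since $b^2\le b/2\le\sqrt{2\eps}\,\E|\xi|/4$. Consider the ideal model
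\begin{equation}\label{eq:tech2}
G_j,\ G_j',\ \frac{Z_j-b(\eps)G_j'}{s(\eps)}\quad(1\le j\le n)\quad\text{are i.i.d. }\mathcal N(0,v).
\end{equation}
In Appendix B we show the following for each mode vector $\nu$. Under $Q_\theta$, the joint law of $(G_j,G'_j,Z_j)_{j\le n}$ and $\nu$ is within $O(N^{-1/2})$, in total variation, of the product of the ideal law and the law of $\nu$. By Corollary \ref{cor:mixing}, we may work in the ideal model.

Define
\[
\heps_1=\frac{n\sigma^2}{\sum_{j\le n}(G_j^2+G_j'^2)},\qquad\widehat b=\frac{\sum_{j\in E}G_j'Z_j}{\sum_{j\in E}G_j'^2},\qquad\heps_2=b^{-1}(\widehat b).
\]
Then $\sqrt n\log(\heps_1/\eps)$ converges in law to $\mathcal N(0,1)$. Given the first stage, $\widehat b$ is normal with mean $b(\eps)$ and variance $vs^2(\eps)/\sum_EG_j'^2$. By the law of large numbers, in probability,
\[
\frac1{nv}\sum_{j\in E}G_j'^2\to pR_p,\qquad R_p=\E\bigl[\xi^2\bigm||\xi|>z_p\bigr],\qquad\mathbb P(|\xi|>z_p)=p.
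\]
Put $w(\eps)=(\eps b'(\eps)/s(\eps))^2$. It follows that $\sqrt n\log(\heps_2/\eps)$ converges in law to $\mathcal N(0,1/(pR_pw(\eps)))$ and is asymptotically independent of the first stage.

Average $\log\heps_1$ and $\log\heps_2$ with weights proportional to $1$ and $pR_pw(\heps_1)$. Since $N/n\to2+p$, the resulting estimator has variance
\[
V(\theta)=\frac{2+p}{1+pR_pw(\eps)}.
\]
This is less than $2$ exactly when $R_pw(\eps)>1/2$. The function $w$ is continuous and positive, and $R_p\to\infty$ as $p\to0$. So one small $p$ works on all of $[\eps_-,\eps_+]$.
\end{proof}

\begin{theorem}[Point designs]\label{thm:points}
We have $\frac12<V_0(\mathcal P)<2$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:points} and \eqref{eq:J0} give $J(\Pi_N)\le(2-c^2/2)N$, and Corollary \ref{cor:lower} gives the lower bound. The upper bound follows from Proposition \ref{prop:points} and Remark \ref{rem:V}.
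\end{proof}

\begin{remark}
Two questions remain open. The first is the value of $V_0(\mathcal P)$; we have not optimized either side of Theorem \ref{thm:points}. The second is whether a \emph{fixed} point design can have variance below $2$. By Theorem \ref{thm:spatial}, such a design cannot place all but $o(N)$ of its points at a given time $t_0\in(0,T)$.
\end{remark}

\section{Appendix: two estimates for the linear equation}

\subsection*{Appendix A: proof of \eqref{eq:tech1}}

Let $\rho$ range over a compact neighbourhood $\mathcal R\subset(0,\infty)$ of $\rho_*$. Differentiate the Fourier coefficients of $\zeta_\rho$ in $\rho$. By the scaling in the proof of Proposition \ref{prop:spatial}, the resulting field $\dot\zeta_\rho$ is independent of $\Xi$ and has the law of a bounded multiple of $\Xi$. We use the version $\zeta_\rho=\zeta_{\rho_*}+\int_{\rho_*}^\rho\dot\zeta_{\rho'}\,d\rho'$. The $C^{1/3}$ norm of a Brownian bridge is integrable, so
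\begin{equation}\label{eq:holder}
\|\Xi\|_{C^{1/3}}+\sup_{\rho\in\mathcal R}\|\zeta_\rho\|_{C^{1/3}}=O_P(1).
\end{equation}
Define remainders $g$ and $g_\rho$ by
\[
X(t_0)=\Xi+g,\qquad U_\rho=p_\tau*(\gamma_\rho\Xi+\zeta_\rho)+g_\rho.
\]
For $|k|>k_0$ and $t\in[0,T]$ we have $X_k(t)-\overline X_k(t)=-e^{-\lambda_kt}\overline X_k(0)$. So the $k$th coefficient of $g$ is $-e^{-\lambda_kt_0}\overline X_k(0)$. That of $g_\rho$ is bounded in absolute value by
\[
|\overline X_k(0)|\int_0^T\rho q_ke^{-q_k(\rho|t-t_0|+\eps t)}dt+\int_{\R\setminus[0,T]}\rho q_ke^{-\rho q_k|t-t_0|}|\overline X_k(t)|\,dt.
\]
In the first integral, $\rho|t-t_0|+\eps t\ge(\rho\wedge\eps)t_0$. In the second, $|t-t_0|\ge t_0\wedge(T-t_0)$. Hence the supremum over $\mathcal R$ has expectation at most $Ce^{-cq_k}$. The finitely many remaining coefficients are $O_P(1)$, uniformly in $\rho$. Therefore
\[
\|g\|_{C^2}+\sup_{\rho\in\mathcal R}\|g_\rho\|_{C^2}=O_P(1).
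\]

Summation by parts gives $|[\phi,\psi]_n|\le Cn^{-1}\|\phi\|_{C^2}\|\psi\|_\infty$. So $g$ and $g_\rho$ contribute $O_P(n^{-1})$ to the brackets. Next, $\|p_\tau*\psi-\psi\|_\infty\le C\tau^{1/6}\|\psi\|_{C^{1/3}}$ with $\tau^{1/6}=n^{-2}$, and $|[\phi,\psi]_n|\le4n\|\phi\|_\infty\|\psi\|_\infty$. By \eqref{eq:holder}, removing $p_\tau$ also costs $O_P(n^{-1})$. This proves the first line of \eqref{eq:tech1}, and
\[
\sup_{\rho\in\mathcal R}\bigl|[X(t_0),U_\rho]_n-\gamma_\rho[\Xi,\Xi]_n-[\Xi,\zeta_\rho]_n\bigr|=O_P(n^{-1}).
\]

The covariance matrix of the $n$ increments of $\Xi$ is at most $v\ell/n$ times the identity. By independence, $\E[\Xi,\dot\zeta_\rho]_n^2\le C/n$. Thus, for small $a>0$,
\[
\E\sup_{|\rho-\rho_*|\le a}\sqrt n\,\bigl|[\Xi,\zeta_\rho-\zeta_{\rho_*}]_n\bigr|\le Ca.
\]
Since $\rho_n\to\rho_*$ in probability, the second line of \eqref{eq:tech1} follows.

\subsection*{Appendix B: approximation by the model \eqref{eq:tech2}}

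The covariance of the linear solution is
\[
\Cov(X(t,x),X(t',x'))=\frac{\sigma^2}2\int_{|t-t'|}^{t+t'}p_{\eps s}(x-x')\,ds.
\]
Put $\Psi(t,x)=\E|x+\sqrt{2\eps t}\,\xi|$. Then $\partial_t\Psi/(2\eps)$ is the heat kernel of $\eps\partial_x^2$ on $\R$. Its difference from $p_{\eps t}(x)$ is smooth up to $t=0$ for $|x|\le1/2$. For $t,t'\in[t_0,T]$ and $|x-x'|\le1/2$, the covariance therefore equals
\[
-\frac v2\Psi(|t-t'|,x-x')
\]
plus a remainder that is Lipschitz in $(t,t')$ and $C^2$ in $x-x'$, with uniform bounds.

For two spatial increments of lengths $l$ and $l'$, the remainder contributes $O(ll')$ to their covariance. If one of the increments is temporal, it contributes $O(d^4)$. After normalization, all these contributions are $O(d)$.

We turn to the main term. Since $\Psi(0,x)=|x|$, it gives the $G_j$ and $G_j'$ the covariances of normalized Brownian increments. They have variance $v$, and the only nonzero cross terms are $\Cov(G_j',G_{j+1})=v\sqrt d$.

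Let $\phi(x)=\Psi(d^4,x)-|x|$. Then $0\le\phi(x)\le Cd^2e^{-cx^2/d^4}$. The main term of $\Cov(Z_j,X(t',x'))$ is $\mp v\phi(jd-x')/(2d)$, with the minus sign for $t'=t_0$ and the plus sign for $t'=t_0+d^4$. So $\Cov(Z_j,G_i)=O(\sqrt d)$ for all $i$. For $i\ne j$, the main terms of $\Cov(Z_j,G_i')$ and $\Cov(Z_j,Z_i)$ are exponentially small in $1/d$. Finally, up to $O(d)$,
\begin{align*}
\Var Z_j&=v\Psi(1,0)=v\bigl(s^2(\eps)+b(\eps)^2\bigr),\\
\Cov(Z_j,G_j')&=\frac v2\bigl(1+\Psi(1,0)-\Psi(1,1)\bigr)=v\,b(\eps).
\end{align*}
The last equality holds because $\Psi(1,1)=\E\max(1,\sqrt{2\eps}\,|\xi|)$, by the symmetry of $\xi$.

For a coordinate $X_k(t')$ of $\nu(X)$, the function $(t,x)\mapsto\Cov(X(t,x),X_k(t'))$ is Lipschitz. So the covariances of $\nu(X)$ with $G_j$, $G'_j$ and $Z_j$ are $O(\sqrt d)$.

We have shown that the true covariance matrix and that of the product model differ entrywise by $O(\sqrt d)=O(N^{-3/2})$. They have $O(N)$ rows, so their difference has Hilbert--Schmidt norm $O(N^{-1/2})$. The matrix of the product model is block diagonal, with uniformly bounded inverse. The Kullback--Leibler divergence of the two Gaussian laws is therefore $O(N^{-1})$, and Pinsker's inequality completes the proof.

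\end{document}
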